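# The cost of recursive updates for approximate information states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate information state (AIS) is a compression of the history that approximately predicts the reward and its own next value. It is usually also updated recursively, from its previous value, the action, and the new observation. We ask what this requirement costs, and show that the cost is unbounded even for fully observed linear Gaussian systems. In dimension $n$, an unrestricted AIS with $2^{O(n)}$ states attains any fixed reward accuracy per coordinate and predicts itself exactly. In contrast, a recursive AIS with self-prediction error $\delta$ needs $\Omega(\delta^{-d})$ states, for an explicit integer $d\ge1$, as soon as it predicts the reward better than a predictor that sees only the actions. The exponent is exact for all decoupled systems, and for all observable systems at high reward accuracy. We prove the same law for encoders that read finitely many past observations, and find the exact exponent of state aggregation for every nonresonant system. Finally, we prove a bound that is uniform in the dimension. At a small constant $\delta$, it shows that recursion can raise the number of states from $2^{O(n)}$ to $n^{\Theta(n)}$.

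## 1 Introduction

Subramanian, Sinha, Seraj, and Mahajan (2020) showed that one can plan with any compression $Z_t$ of the history that has two properties. It must predict the reward within $\varepsilon$, which is their property (AP1). It must also predict the law of $Z_{t+1}$ within $\delta$, which is (AP2). They then replace (AP2) by two stronger properties: a recursive update (AP2a) and prediction of the next observation (AP2b).

Their noisy-TV example shows that (AP2b) can be wasteful. Property (AP2a) looks harmless by comparison. Belief states, recurrent network states, and state aggregations all have it, and the study of self-predictive representations by Ni et al. (2024) assumes it throughout. When the state is fully observed it seems to be no restriction at all, since the update sees everything that matters for the future.

We ask whether it is in fact free. *If (AP1) and (AP2) are kept, how many more states does an AIS need in order to satisfy (AP2a) as well?* We are not aware of an earlier lower bound for this question. Our results are as follows.

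1. In Sec. 2, we note that a finite AIS can predict itself exactly if its update sees two consecutive states. We then define the *lag* of an encoder. Lag $0$ is (AP2a), and an encoder that reads the last $w+1$ states has lag $w$.

2. In Sec. 3, we find the threshold in reward error below which an AIS of lag $w$ cannot have bounded size as $\delta\to0$. Below it, the size is at least of order $\delta^{-d}$, where $d$ is read off from an observability Gramian. We give matching constructions, and show that generically the exponent of state aggregation is that of modal truncation.

3. In Sec. 4, we prove a dimension-free lower bound of the form $(\sqrt n/\delta)^{d-o(n)}$. We also separate the two notions under the original worst-case definition, with finitely many actions and bounded rewards.

## 2 Preliminaries: Approximate information states and their lag

### 2.1 System model

Consider a system with state $X_t\in\mathbb R^n$, action $U_t\in\mathbb R^p$, and
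$$X_{t+1}=AX_t+BU_t+FW_t,\qquad R_t=\langle U_t,CX_t\rangle-r_0(U_t).\tag{1}$$
The $W_t$ are independent $\mathcal N(0,I_n)$ vectors, and $r_0$ is a known action cost. The state is observed, so the history is $H_t=(X_{1:t},U_{1:t-1})$.

**Assumption 1.** The matrices $A$ and $F$ are invertible, and $\|A\|<1$.

Every stable $A$ has norm less than one in suitable coordinates. Let $K\ge1$ be an upper bound on $\|A^{-1}\|$, $(1-\|A\|)^{-1}$, $\|B\|$, $\|C\|$, $\|F\|$, and $\|F^{-1}\|$.

Errors are measured under an exploration policy. The actions $\mathbf U=(U_1,U_2,\dots)$ are independent standard Gaussian vectors, independent of $X_1$ and the noise, and $X_1$ has the stationary law.

For a random vector, $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$. For distributions, $\|\cdot\|_1$ is total variation in the $L^1$ normalization. Differential entropy is denoted by $h$, and logarithms are natural.

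### 2.2 Approximate information states

**Definition 1.** An *$N$-state $(\varepsilon,\delta)$-AIS* consists of measurable compressions $Z_t=\sigma_t(H_t)$ with at most $N$ values each, reward predictors $\hat r_t$, and kernels $\hat P_t$, such that:

- **(MP1) It predicts the reward in mean square**, i.e., $\limsup_t\mathbb E\,(R_t-\hat r_t(Z_t,U_t))^2\le\varepsilon^2$.
- **(MP2) It predicts itself in mean**, i.e., $\limsup_t\delta_t\le\delta$, where
$$\delta_t=\mathbb E\,\big\|\mathbb P(Z_{t+1}\in\cdot\mid H_t,U_t)-\hat P_t(\cdot\mid Z_t,U_t)\big\|_1 .$$

These are the averaged forms of (AP1) and (AP2), of the kind minimized when an AIS is learnt. The worst-case forms imply them, so our lower bounds apply to both.

Without further restrictions, $\delta$ can be made zero at no asymptotic cost.

**Proposition 1.** For every $\eta>0$ there is a constant $\kappa=\kappa(\eta,K)$ such that (1) has an AIS with at most $\kappa^n$ states and $\varepsilon^2\le\eta n$, which predicts itself exactly for every history and action.

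*Proof.* Let $q$ clip each coordinate to a bounded interval and round it to a finite grid. Consider two recursions
$$\tilde X_{t+1}=A\tilde X_t+D_t,\qquad Z_{t+1}=q(AZ_t+D'_t),$$
where the coordinates of $\tilde X_t$ are centered Gaussians with variances bounded in terms of $K$. Clipping is nonexpansive. Hence, for any $\eta'>0$, an interval and a grid depending only on $(\eta',K)$ give
$$\|\tilde X_{t+1}-Z_{t+1}\|_2\le\|A\|\,\|\tilde X_t-Z_t\|_2+\|D_t-D_t'\|_2+\eta'\sqrt n.\tag{2}$$

Take $\tilde X=X$, $D_t=D_t'=X_{t+1}-AX_t$, and $\hat r(z,u)=\langle u,Cz\rangle-r_0(u)$. The mean-square reward error is $\|C(X_t-Z_t)\|_2^2$, so (2) gives (MP1). Moreover, $Z_{t+1}=q(AZ_t+BU_t+FW_t)$, and its law given $(H_t,U_t)$ depends only on $(Z_t,U_t)$. ∎

This update reads $(Z_t,X_t,X_{t+1})$. It violates (AP2a) only because it looks at the previous state a second time.

### 2.3 The lag of an AIS

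**Definition 2.** An AIS has *lag $w\ge0$* if, whenever $s>t+w$, the value $Z_s$ is a function of $(Z_t,U_{t:s-1},X_{t+1:s})$. We write $N_w(\varepsilon,\delta)$ for the least number of states of an $(\varepsilon,\delta)$-AIS of lag $w$.

The following encoders have finite lag.

1. **Recursive updates.** Lag $0$ is equivalent to $Z_{t+1}=\varphi_t(Z_t,X_{t+1},U_t)$, which is (AP2a).
2. **State aggregations.** The encoder $Z_t=\sigma(X_t)$ has lag $0$.
3. **Finite context windows.** The encoder $Z_t=\sigma_t(X_{t-w:t},U_{t-w:t-1})$ has lag $w$.

### 2.4 Discussion and related work

The idea behind Proposition 1 is not new. Driving a finite model with the noise of the original system is standard in the theory of approximate simulation relations (Haesaert, Soudjani, and Abate, 2017). In molecular dynamics, history-dependent labels are used to make a discretization more nearly Markov (Schütte et al., 2011). Our contribution is the converse, which shows that encoders of finite lag cannot do the same.

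Ni et al. (2024) show that exact self-prediction and exact reconstruction of the observation together imply observation prediction. We assume neither of these, and the reward prediction may be only slightly better than trivial.

The size of predictive representations is studied by Marzen and Crutchfield (2014), and the information cost of controller memory by Fox and Tishby (2016). Neither requires the representation to predict itself. Geiger (2022) surveys criteria for nearly Markov aggregations of a chain. Zhang et al. (2026) identify minimal exact recursive statistics in a structured class of partially observed models.

## 3 The size of an AIS with finite lag

### 3.1 An upper bound

Define the truncated observability Gramian
$$G_w=\sum_{j\ge w}(CA^jF)^\top(CA^jF).$$
Let $g_1\ge\dots\ge g_n$ be its eigenvalues, and let $\tau_d=\sum_{i>d}g_i$. Then $\tau_0$ is the limiting mean-square error of the best predictor that sees only the actions and the last $w$ noise vectors.

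Call $d\in\{0,\dots,n\}$ *aligned* if some subspace spanned by $d$ leading eigenvectors of $G_w$ is invariant under $(F^{-1}AF)^\top$. The values $0$ and $n$ are always aligned. Every $d$ is aligned if the system is *decoupled*, i.e., if $A$, $F$, and $C^\top C$ are diagonal.

**Proposition 2.** Let $d$ be aligned, $\eta>0$, $\varepsilon^2\ge\tau_d+\eta n$, and $0<\delta\le1$. Then
$$N_w(\varepsilon,\delta)\le\kappa^n(\sqrt n/\delta)^d,\qquad\kappa=\kappa(\eta,K,w).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the invariant subspace, and put $S_t=\Pi F^{-1}X_t$. By invariance,
$$S_{t+1}=\Pi F^{-1}AF\,S_t+\Pi F^{-1}BU_t+\Pi W_t.\tag{3}$$
The AIS has three components.

1. *A fine quantization $\hat S_t$ of $S_t$.* It uses $\ell$ levels in each of $d$ orthonormal coordinates. Standard scalar quantizers for a Gaussian give $\|S_t-\hat S_t\|_2=O_K(\sqrt d/\ell)$.
2. *A tracker as in (2).* It follows $\tilde X$ with $\tilde X_1=0$ and $D_t=BU_t+F\Pi W_t$. Its input $D'_t$ is obtained by solving (3) for $\Pi W_t$, with $\hat S$ in place of $S$.
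3. *A shift register.* It holds coordinatewise quantizations of $(I-\Pi)W_{t-1},\dots,(I-\Pi)W_{t-w}$.

The first two components are recursive, and the third reads a window of $w+1$ states. So the lag is $w$. With a number of levels depending only on $(\eta,K,w)$, the last two components predict $CX_t$ with limiting mean-square error at most
$$\operatorname{tr}\big(G_w(I-\Pi)\big)+\eta n=\tau_d+\eta n,$$
provided that $\ell$ exceeds a constant.

The next value of the AIS is a function of $(Z_t,U_t,S_{t+1},(I-\Pi)W_t)$. Define $\hat P$ by running (3) from $\hat S_t$. Since $\|\mathcal N(a,I)-\mathcal N(b,I)\|_1\le\|a-b\|$, we get $\delta_t=O_K(\sqrt d/\ell)$. It suffices to take $\ell$ to be a large multiple of $\sqrt n/\delta$. ∎

### 3.2 Reward prediction reveals the noise

The lower bounds rest on a conflict between the two properties. By (MP1), later values of the AIS must reveal part of the noise $W_t$. By (MP2), they must reveal almost nothing new about $X_t$. But a finite lag lets them see only the sum of the two contributions. The next definition isolates this situation.

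**Definition 3.** For $\rho>0$, a tuple $(Y,\xi,W,V)$ is a *$\rho$-probe* if:

- **(Q1)** $\xi\in\mathbb R^n$ is square integrable, and $W\sim\mathcal N(0,I_n)$ is independent of $(Y,\xi)$.
- **(Q2)** $V$ takes finitely many values, and its law given $(Y,\xi,W)$ depends only on $(Y,\xi+W)$.
- **(Q3)** $\mathbb E\,\|\mathbb P(V\in\cdot\mid Y,\xi)-\mathbb P(V\in\cdot\mid Y)\|_1\le\rho$.

We write $\hat W=\mathbb E[W\mid Y,V]$.

**Lemma 1.** For every $\eta>0$ there are $\kappa\ge1$ and $\delta_0>0$, depending only on $(\eta,K,w)$, with the following property. For any $(\varepsilon,\delta)$-AIS of lag $w$ with $0<\delta\le\delta_0$, there are a time $t\ge2$ and a variable $V$ such that
$$Y=(Z_t,\mathbf U),\qquad\xi=F^{-1}AX_t,\qquad W=W_t$$
and $V$ form a $\kappa\delta$-probe, with
$$\mathbb E\langle\hat W,G_w\hat W\rangle\ge\operatorname{tr}G_w-\varepsilon^2-\eta n.\tag{4}$$

*Proof.* Fix integers $J>w$ and $m$, to be chosen at the end. Constants in $O(\cdot)$ depend only on $K$. Note that $\mathbb E\|X_t\|^4=O(n^2)$.

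*Choice of $t$.* Let $\mathcal H_t=\sigma(H_t,\mathbf U)$ and $M_s=\mathbb E[CX_s\mid Z_s,\mathbf U]$. The action $U_s$ is standard Gaussian and independent of $H_s$. So the mean-square reward error at time $s$ is at least
$$\|CX_s-\mathbb E[CX_s\mid Z_s]\|_2^2\ge\|CX_s-M_s\|_2^2.$$
For $s=t+1+j$, the martingale increment of $CX_s-M_s$ between $\mathcal H_t$ and $\mathcal H_{t+1}$ is
$$I_{t,j}=CA^jFW_t-\mathbb E[M_s\mid\mathcal H_{t+1}]+\mathbb E[M_s\mid\mathcal H_t].$$
For fixed $s$ these increments are orthogonal. Averaging over $s$, we find arbitrarily large $t$ with
$$\sum_{j=w}^{J-1}\|I_{t,j}\|_2^2\le\varepsilon^2+\eta n/2.\tag{5}$$
Fix such a $t\ge2$, large enough that $\delta_{t'}\le2\delta$ for all $t'\ge t$.

*Choice of $V$.* Given $\mathcal H_{t+1}$, run $m$ independent continuations of the system with the same actions. Let $V$ list the values $Z_{t+1+w},\dots,Z_{t+J}$ of every continuation. Since $\xi+W=F^{-1}(X_{t+1}-BU_t)$, the lag condition gives (Q2). In particular, $\mathbb P(V\in\cdot\mid\mathcal H_t)=\mathbb P(V\in\cdot\mid Y,\xi)$.

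Now replace the true transitions by the kernels $\hat P$, one at a time, starting from the last step of each continuation and ending with the step from $t$ to $t+1$. There are at most $mJ$ replacements. Each changes the conditional law of $V$ by at most $2\delta$ in expected total variation, and the final law depends only on $Y$. By the triangle inequality, (Q3) holds with $\rho=4mJ\delta$.

*Estimating the increments from $(Y,V)$.* Let $w\le j<J$ and $s=t+1+j$. The value $M_s^{(i)}$ of $M_s$ in continuation $i$ is a function of $(Y,V)$, and
$$\Big\|\frac1m\sum_{i}M_s^{(i)}-\mathbb E[M_s\mid\mathcal H_{t+1}]\Big\|_2^2=O(n/m).$$

Next, let $\phi=\mathbb E[M_s\mid\mathcal H_t]-\mathbb E[M_s\mid Y]$, so that $\|\phi\|_2^2=\mathbb E\langle\phi,M_s^{(1)}\rangle$. This expectation becomes zero if $V$ is redrawn from $\mathbb P(V\in\cdot\mid Y)$. The two joint laws are within $\rho$ in total variation, and the integrand has second moment $O(n^2)$ under both. By the Cauchy–Schwarz inequality, $\|\phi\|_2^2=O(n\sqrt\rho)$.

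Therefore,
$$\begin{aligned}\|CA^jF(W-\hat W)\|_2&\overset{(a)}\le\Big\|CA^jFW-\frac1m\sum_iM_s^{(i)}+\mathbb E[M_s\mid Y]\Big\|_2\\&\overset{(b)}\le\|I_{t,j}\|_2+O\big(\sqrt n\,(m^{-1/2}+\rho^{1/4})\big),\end{aligned}$$
where $(a)$ holds because conditional expectation minimizes the mean-square error, and $(b)$ uses the two estimates above.

Square, sum over $w\le j<J$, and use (5) together with $\|I_{t,j}\|_2=O(\sqrt n)$. The terms with $j\ge J$ contribute at most $n\sum_{j\ge J}\|CA^jF\|^2$. Choosing first $J$, then $m$, and then $\delta_0$, we obtain
$$\mathbb E\langle W-\hat W,G_w(W-\hat W)\rangle\le\varepsilon^2+\eta n.$$
By orthogonality, this is (4). ∎

In Lemma 1, the law of $\xi$ given $\mathbf U$ is Gaussian, with
$$\operatorname{Cov}(\xi\mid\mathbf U)\succeq(F^{-1}AF)(F^{-1}AF)^\top\succeq K^{-6}I.\tag{6}$$

### 3.3 The lower bound for a fixed system

**Lemma 2.** Consider a $\rho$-probe with $Y=(Z,\mathbf U)$, where $Z$ takes $N$ values. Suppose that $\mathbb E\|\xi\|^2$ and the density of $\xi$ given $\mathbf U$ are bounded by $K'$. Let $G\succeq0$ have eigenvalues $g_1\ge\dots\ge g_n$, let $1\le d\le n$, and suppose that
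$$\mathbb E\langle\hat W,G\hat W\rangle\ge g_1+\dots+g_{d-1}+\beta$$
for some $\beta>0$. Then $N\ge c\rho^{-d}$, where $c>0$ depends only on $(n,K',G,\beta)$.

*Proof.* All constants below depend only on these parameters. Put $g_*=g_1+\dots+g_{d-1}$ and $\psi=\hat W\,\mathbf 1\{\|\hat W\|\le L\}$. Since $\mathbb E\|\hat W\|^4\le3n^2$, a large constant $L$ gives
$$a^2:=\mathbb E\langle\psi,G\psi\rangle=\mathbb E\langle G\psi,W\rangle\ge g_*+\beta/2.$$

Let $\Phi_y(x)=\mathbb E[\psi\mid Y=y,\xi=x]$. By (Q2), this is the Gaussian convolution of a function bounded by $L$. Its Jacobian
$$\Phi_y'(x)=\mathbb E[\psi W^\top\mid Y=y,\xi=x]$$
therefore has norm at most $L$ and is $2L$-Lipschitz.

Let $s_d$ be the $d$-th largest singular value of $\Phi'_Y(\xi)$. Let $\Pi$ project onto its $d-1$ leading right singular vectors. Then
$$a^2=\mathbb E\langle G\psi,\Pi W\rangle+\mathbb E\operatorname{tr}\big(G\,\Phi_Y'(\xi)(I-\Pi)\big)\overset{(a)}\le a\sqrt{g_*}+(\operatorname{tr}G)\,\mathbb E s_d,$$
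where $(a)$ uses the Cauchy–Schwarz inequality and $\mathbb E\langle\Pi W,G\Pi W\rangle=\mathbb E\operatorname{tr}(G\Pi)\le g_*$. Hence $\mathbb Es_d\ge\beta/(4\operatorname{tr}G)$. As $s_d\le L$, there is a constant $\theta>0$ with $\mathbb P(s_d\ge\theta)\ge2\theta$.

By (Q3), $\mathbb E\|\Phi_Y(\xi)-\mathbb E[\psi\mid Y]\|\le L\rho$. By Markov's inequality, there is a constant $L'$ such that $\mathbb P(\xi\in\mathsf E_Y)\ge\theta$, where
$$\mathsf E_y=\big\{x:\ \|x\|\le L',\ \ s_d(\Phi'_y(x))\ge\theta,\ \ \|\Phi_y(x)-\mathbb E[\psi\mid Y=y]\|\le L'\rho\big\}.$$

Cover $\{\|x\|\le L'\}$ by a constant number of balls of diameter $\theta/(4L)$. On each ball, the Jacobian varies by at most $\theta/2$. So, if the ball meets $\mathsf E_y$, there is a $d$-dimensional subspace such that
$$\|\Phi_y(x)-\Phi_y(x')\|\ge\tfrac\theta2\|x-x'\|$$
whenever $x,x'$ lie in the ball and $x-x'$ lies in the subspace. Within the ball, every slice of $\mathsf E_y$ parallel to this subspace has diameter at most $4L'\rho/\theta$. By Fubini's theorem, $\mathsf E_y$ has volume $O(\rho^d)$.

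Given $\mathbf U$, there are at most $N$ such sets, and $\xi$ has bounded density. Thus $\theta\le O(N\rho^d)$. ∎

**Theorem 1.** Fix a system satisfying Assumption 1, a lag $w$, and $\varepsilon>0$. As $\delta\to0$, we have the following.

1. **Above the threshold:** If $\varepsilon^2>\tau_0$, then $N_w(\varepsilon,\delta)=O(1)$.
2. **Below the threshold:** If $1\le d\le n$ and $\varepsilon^2<\tau_{d-1}$, then $N_w(\varepsilon,\delta)=\Omega(\delta^{-d})$.
3. **Exact order:** If in addition $\varepsilon^2>\tau_d$ and $d$ is aligned, then $N_w(\varepsilon,\delta)=\Theta(\delta^{-d})$.

*Proof.* The upper bounds follow from Proposition 2. For part 2, choose $\eta$ so that $\beta=\tau_{d-1}-\varepsilon^2-\eta n$ is positive. By (4) and (6), Lemma 2 applies to the probe of Lemma 1, with $G=G_w$ and $\rho=\kappa\delta$. ∎

**Corollary 1.** If $(A,C)$ is observable, then $g_n>0$, and $N_w(\varepsilon,\delta)=\Theta(\delta^{-n})$ for every fixed $\varepsilon^2\in(0,g_n)$.

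In this range, a recursive AIS needs as many states as a quantization of the whole state at resolution $\delta$. The size in Proposition 1 does not depend on $\delta$.

**Remark 1.** The same orders hold if (MP2) is replaced by a bound $\delta^2$ on the expected Kullback–Leibler divergence. The lower bounds follow from Pinsker's inequality. The upper bounds follow from $D(\mathcal N(a,I)\|\mathcal N(b,I))=\|a-b\|^2/2$.

### 3.4 State aggregation

For state aggregations, we can find the exponent without assuming alignment. Let $N_{\rm agg}(\varepsilon,\delta)$ be the least size of an AIS of the form $Z_t=\sigma(X_t)$.

A *modal truncation* is a space $\mathcal K$ of linear functions on $\mathbb R^n$ that is closed under $f\mapsto f\circ A$. With $X$ stationary, let
$$\mu_r=\inf_{\dim\mathcal K\le r}\big\|CX-\mathbb E[CX\mid f(X),\,f\in\mathcal K]\big\|_2^2$$
be the best error of a modal truncation of order at most $r$. Call $A$ *nonresonant* if no eigenvalue is a product of two or more eigenvalues, with repetitions allowed. Almost every $A$ is nonresonant.

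**Theorem 2.** Suppose that Assumption 1 holds, $A$ is nonresonant, and $\mu_d<\varepsilon^2<\mu_{d-1}$. Then $N_{\rm agg}(\varepsilon,\delta)=\Theta(\delta^{-d})$ as $\delta\to0$.

*Proof.* For the upper bound, take a modal truncation of order at most $d$ with error less than $\varepsilon^2$. Its coordinates evolve autonomously with nondegenerate Gaussian noise. Quantize them as in the first component of Proposition 2.

For the lower bound, suppose that there are aggregations with errors $\delta^{(j)}\to0$ and sizes $o((\delta^{(j)})^{-d})$. Work in $L^2$ of the stationary law. Let $\mathsf E_j$ be conditional expectation given the $j$-th aggregation. Along a subsequence, $\mathsf E_j$ converges to an operator $\mathsf E$ in the weak operator topology. Define the closed subspace
$$\mathcal F=\{f:\mathsf E_jf\to f\text{ in norm}\}.$$

Let $\mathsf Pf(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$. On linear functions, $\mathsf P$ acts as $f\mapsto f\circ A$, and it has norm less than one there because $F$ is invertible. On Hermite polynomials of degree $k$, it acts as the $k$-th symmetric tensor power of this map (Janson, 1997, Chapter 4). In particular, $\mathsf P$ is compact.

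Property (MP2) gives $\|(I-\mathsf E_j)\mathsf P\mathsf E_jf\|_2\to0$ for bounded $f$, and hence for all $f\in L^2$. By compactness, $\mathsf P\mathsf E_jf\to\mathsf P\mathsf Ef$ in norm. Thus $\mathsf P\mathsf Ef\in\mathcal F$ for every $f$. In particular, $\mathsf P\mathcal F\subseteq\mathcal F$.

Let $\Pi_1$ be the orthogonal projection onto linear functions. By invertibility and nonresonance, the spectrum of $\mathsf P$ on linear functions is disjoint from its spectrum on their orthogonal complement. The whole spectrum accumulates only at zero. Apply Runge's theorem to the function that equals $1/z$ near the first part and $0$ near the second. This gives real polynomials $p_k$ with $p_k(\mathsf P)\mathsf P\to\Pi_1$ in norm. Therefore $\Pi_1\mathsf Ef\in\mathcal F$ for every $f$.

Let $\mathcal K$ be the space of linear functions in $\mathcal F$. It is a modal truncation. If $f$ is linear and orthogonal to $\mathcal K$, then
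$$\|\mathsf E_jf\|_2^2\to\langle f,\mathsf Ef\rangle=\langle f,\Pi_1\mathsf Ef\rangle=0.$$
So, on linear functions, $\mathsf E_j$ converges in norm to the projection onto $\mathcal K$. By (MP1), the error of $\mathcal K$ is at most $\varepsilon^2<\mu_{d-1}$. Hence $\dim\mathcal K\ge d$.

Now take $Y=(Z_2,\mathbf U)$, $\xi=F^{-1}AX_2$, $W=W_2$, and $V=Z_3$. By stationarity, this is a $2\delta^{(j)}$-probe. For $f\in\mathcal K$, the variable
$$f(FW)=f(X_3)-f(AX_2)-f(BU_2)$$
is determined by $(Y,V)$ up to a vanishing mean-square error. Let $G$ be the orthogonal projection onto the coefficient vectors of $\{f\circ F:f\in\mathcal K\}$. Then $\mathbb E\langle\hat W,G\hat W\rangle\to\dim\mathcal K\ge d$. Lemma 2 with $\beta=1/2$ contradicts the assumed sizes. ∎

## 4 High-dimensional systems

The covering argument in Lemma 2 loses too much in high dimension. At constant $\delta$, it does not distinguish a recursive AIS from the $\kappa^n$ states of Proposition 1. We therefore replace volume by entropy.

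### 4.1 A dimension-free bound for probes

The idea is to observe $\xi$ through Gaussian noise of decreasing variance. If $\xi$ has substantial entropy given $Y$, then at most scales one further observation moves the posterior mean in proportion to the noise in that observation. A variable that reveals the noise then also reveals something about $\xi$.

**Lemma 3.** Let $0<\eta\le1$ and $0<\rho\le\eta/2$. Every $\rho$-probe satisfies
$$\big(\mathbb E\|\hat W\|^2-3n\sqrt\eta\big)\log\frac n{\rho^2}\le(1+\eta)\Lambda+\frac{8n}{\eta^2},$$
where $\Lambda=n\log(2\pi e)-2h(\xi\mid Y)+\mathbb E\|\xi\|^2+3n$.

*Proof.* Let $T_u=u\xi+\omega_u$, where $\omega$ is a standard Brownian motion independent of the probe. Conditioning on $T_{[0,u]}$ gives the same posterior for the probe as conditioning on $T_u$. Put
$$m_u=\mathbb E[\xi\mid Y,T_u],\qquad e(u)=\|\xi-m_u\|_2^2\le n/u,$$
$$\pi_u(v)=\mathbb P(V=v\mid Y,T_u),\qquad a_u(v)=\mathbb E[\xi\mid Y,T_u,V=v]-m_u.$$
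We use two standard identities. The first is the I-MMSE formula (Guo, Shamai, and Verdú, 2005):
$$2I(\xi;T_u\mid Y)=\int_0^ue(r)\,dr.\tag{7}$$
The second is the filtering equation (Liptser and Shiryaev, 2001, Chapter 8):
$$d\pi_u(v)=\pi_u(v)\,\langle a_u(v),\,dT_u-m_u\,du\rangle.\tag{8}$$
Here $T_u-\int_0^um_r\,dr$ is a Brownian motion in the filtration of $(Y,T)$.

*Step 1: One further observation.* Put $\alpha=u+1$, $T'=T_u+\xi+W$, and $m'=\mathbb E[\xi\mid Y,T']$. Define
$$\chi_u=\alpha(m'-m_u)-W,\qquad b(u)=\|\chi_u\|_2^2.$$
The triple $(Y,\xi,T')$ has the law of $(Y,\xi,T_\alpha)$. By (Q2) and Gaussian sufficiency,
$$m'=\mathbb E[\xi\mid Y,V,T_{[0,u]},\xi+W].\tag{9}$$
Hence $\|m'-m_u\|_2^2=e(u)-e(\alpha)$. Also, $\mathbb E\langle m_u,W\rangle=0$. Writing $\omega'=\omega_u+W=T'-\alpha\xi$, we have
$$\mathbb E\langle m',W\rangle\overset{(a)}=\frac1\alpha\mathbb E\langle m',\omega'\rangle\overset{(b)}=\frac1\alpha\mathbb E\langle m'-\xi,\,T'-\alpha\xi\rangle\overset{(c)}=e(\alpha),$$
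where $(a)$ uses $\mathbb E[W\mid Y,\xi,\omega']=\omega'/\alpha$, $(b)$ uses the independence of $\xi$ and $\omega'$, and $(c)$ uses the orthogonality principle. Thus
$$b(u)=\alpha^2\big(e(u)-e(\alpha)\big)-2\alpha e(\alpha)+n.$$

*Step 2: Summing over scales.* Let $f(u)=n/u-e(u)$, so that $0\le f(u)\le n/u$. The last formula becomes
$$\frac{b(u)}{u+1}=\frac n{u(u+1)}+(u+3)f(u+1)-(u+1)f(u).$$
For $\bar u\ge2$, integrating and shifting the variable in the middle term gives
$$\int_1^{\bar u}\frac{b(u)}{u+1}\,du\le n+\int_1^{\bar u}f+\int_{\bar u}^{\bar u+1}(r+2)f(r)\,dr\le3n+\int_1^{\bar u}f.$$
Adding independent noise does not decrease entropy, so
$$2I(\xi;T_{\bar u}\mid Y)\ge2h(\xi\mid Y)-n\log(2\pi e/\bar u).$$
Combining this with (7) and $\int_0^1e\le\mathbb E\|\xi\|^2$, we get $\int_1^{\bar u}f\le\Lambda-3n$. Therefore,
$$\int_1^{\bar u}\frac{b(u)}{u+1}\,du\le\Lambda.\tag{10}$$

*Step 3: Using the total variation bound.* Put $\theta=\rho/\eta\le1/2$. For each $v$ with $\pi_0(v)>0$, let $\zeta(v)$ be the first time at which $|\pi_u(v)-\pi_0(v)|=\theta\pi_0(v)$. Let $\Delta(v)=\pi_{\zeta(v)}(v)-\pi_0(v)$, taking the limit if $\zeta(v)=\infty$.

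The martingale $\pi_u(v)$ consists of conditional expectations of $\mathbb P(V=v\mid Y,\xi)$. So (Q3) gives $\sum_v\mathbb E|\Delta(v)|\le\rho$. Consequently,
$$\mathbb P(\zeta(V)<\infty)=\sum_v\mathbb E\big[\pi_{\zeta(v)}(v);\,\zeta(v)<\infty\big]\le\frac{1+\theta}\theta\rho\le\frac{3\eta}2.\tag{11}$$
Moreover,
$$\begin{aligned}\mathbb E\int_0^{\zeta(V)}\|a_u(V)\|^2du&=\sum_v\mathbb E\int_0^{\zeta(v)}\pi_u(v)\|a_u(v)\|^2du\\&\overset{(a)}\le\sum_v\mathbb E\,\frac{2\Delta(v)^2}{\pi_0(v)}\overset{(b)}\le2\theta\rho=\frac{2\rho^2}\eta,\end{aligned}\tag{12}$$
where $(a)$ uses $\pi_u(v)\ge\pi_0(v)/2$ before $\zeta(v)$ and the Itô isometry in (8), and $(b)$ uses $|\Delta(v)|\le\theta\pi_0(v)$.

*Step 4: Conclusion.* Let $\mathcal G_u=\sigma(Y,V,T_{[0,u]})$. By (9),
$$\mathbb E[W\mid\mathcal G_u]=(u+1)\,a_u(V)-\mathbb E[\chi_u\mid\mathcal G_u].$$
The left side has second moment at least $\mathbb E\|\hat W\|^2$. The event $\{\zeta(V)\le u\}$ belongs to $\mathcal G_u$. By (11) and $\mathbb E\|W\|^4\le3n^2$, it contributes at most $3n\sqrt\eta$ to that second moment. Hence
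$$\mathbb E\|\hat W\|^2-3n\sqrt\eta\le(1+\eta)\,b(u)+\frac2\eta(u+1)^2\,\mathbb E\big[\|a_u(V)\|^2;\,u<\zeta(V)\big].$$
Divide by $u+1$ and integrate from $1$ to $\bar u=2n/\rho^2-1$. The result follows from (10) and (12). ∎

### 4.2 The size of an AIS in high dimension

For $x\ge0$, let $d_w(x)=\min\{d:\tau_d\le x\}$.

**Theorem 3.** For every $\eta>0$ there is $\delta_0=\delta_0(\eta,K,w)>0$, independent of $n$, such that the following hold for all $\varepsilon$ and all $0<\delta\le\delta_0$.

1. **Lower bound:**
$$\log N_w(\varepsilon,\delta)\ge\big(d_w(\varepsilon^2+\eta n)-1-\eta n\big)\log(\sqrt n/\delta).$$
2. **Upper bound:** If $\varepsilon^2\ge\eta n$ and $d_w(\varepsilon^2-\eta n)$ is aligned, then
$$\log N_w(\varepsilon,\delta)\le\big(d_w(\varepsilon^2-\eta n)+\eta n\big)\log(\sqrt n/\delta).$$

*Proof.* Part 2 follows from Proposition 2 once $\log\kappa\le\eta\log(1/\delta_0)$.

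For part 1, we may assume that $\eta\le1$. Take an AIS with $N$ states and the probe of Lemma 1. The matrix $\Gamma=\mathbb E[\hat W\hat W^\top]$ satisfies $0\preceq\Gamma\preceq I$. Let $\nu=\operatorname{tr}\Gamma$. Then
$$\operatorname{tr}(G_w\Gamma)\le g_1+\dots+g_{\lceil\nu\rceil}.$$
By (4), $\tau_{\lceil\nu\rceil}\le\varepsilon^2+\eta n$, and so $\nu\ge d_w(\varepsilon^2+\eta n)-1$.

By (6),
$$h(\xi\mid Y)\ge h(\xi\mid\mathbf U)-\log N\ge-\log N-O_K(n).$$
Hence $\Lambda\le2\log N+O_K(n)$. Apply Lemma 3 with $\rho=\kappa\delta$ and with $\eta_1=(\eta/5)^2$ in place of $\eta$. This gives
$$(1+\eta_1)\log N\ge\big(\nu-3n\sqrt{\eta_1}\big)\log(\sqrt n/\delta)-\kappa'n,$$
where $\kappa'$ depends only on $(\eta,K,w)$. Choose $\delta_0$ so that $\kappa'\le\sqrt{\eta_1}\log(1/\delta_0)$. Since $\nu\le n$, we obtain $\log N\ge(\nu-\eta n)\log(\sqrt n/\delta)$. ∎

For identical modes, all the $g_i$ are equal, and the two bounds give an explicit formula.

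**Corollary 2.** Let $A=\lambda I$ with $0<\lambda<1$, $F=\sqrt{1-\lambda^2}\,I$, and $B=C=I$, so that $g_i=\lambda^{2w}$. For every $D>0$,
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \left|\frac{\log N_w(\sqrt{Dn},\delta)}{n\log(\sqrt n/\delta)}-\Big(1-\frac D{\lambda^{2w}}\Big)_+\right|=0.$$

For $w=0$, the value $D=1$ is the error of a predictor that never sees a state. For any fixed $D<1$ and any small constant $\delta$, a recursive AIS needs $n^{\Theta(n)}$ states. Its best strategy, to leading order, is to store a fraction $1-D$ of the coordinates very precisely and to disregard the observations of the others.

### 4.3 An example under the worst-case definition

Lemma 3 does not use linear dynamics, and the separation does not depend on averaging the errors. Consider the system
$$S_{t+1}=\tanh(S_t/2+U_t+W_t),\qquad R_t=\langle U_t,S_t\rangle/n,$$
where $S_1=0$, $U_t\in\{-1,1\}^n$, and $\tanh$ acts coordinatewise. Here we use the original (AP1) and (AP2). That is, for every time, history, and action, the reward error is at most $\varepsilon$ and the total variation error is at most $\delta$.

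**Theorem 4.** There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that the following hold for all $n$, all $0<\varepsilon\le\varepsilon_0$, and all $0<\delta\le\delta_0$.

1. There is a time-homogeneous $(\varepsilon,0)$-AIS with $\lceil2/\varepsilon\rceil^n$ states.
2. Every $(\varepsilon,\delta)$-AIS that satisfies (AP2a) has at least $(\sqrt n/\delta)^{cn}$ states.

*Proof.* For part 1, let $q$ round each coordinate in $[-1,1]$ with error at most $\varepsilon/2$. The noise $W_t$ is a function of $H_{t+1}$, so we may set
$$Z_1=q(0),\qquad Z_{t+1}=q\big(\tanh(Z_t/2+U_t+W_t)\big).$$
This process predicts itself exactly. By induction, $\|S_t-Z_t\|_\infty\le\varepsilon$, which gives (AP1).

For part 2, fix the actions. Take $Y=Z_2$, $\xi=S_2/2$, $W=W_2$, and $V=Z_3$. By (AP2a) and (AP2), this is a $2\delta$-probe.

By (AP1), two states $s,s'$ with the same value of $Z_3$ satisfy $\sum_i|s_i-s_i'|\le2\varepsilon n$, and hence $\|s-s'\|^2\le4\varepsilon n$. So there is a function $\psi(V)\in[-1,1]^n$ with $\|\psi(V)-S_3\|\le2\sqrt{\varepsilon n}$.

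Every coordinate of $S_2/2+U_2$ lies in $[-3/2,3/2]$. Gaussian integration by parts therefore gives $\mathbb E\langle W,S_3\rangle\ge c_0n$ for an absolute constant $c_0>0$. Thus
$$\sqrt n\,\|\hat W\|_2\ge\mathbb E\langle W,\psi(V)\rangle\ge(c_0-2\sqrt\varepsilon)\,n.$$
With $\varepsilon_0=c_0^2/16$, we get $\mathbb E\|\hat W\|^2\ge c_0^2n/4$.

The coordinates of $\xi$ are independent and bounded, with a common finite entropy. So $\Lambda\le2\log N+O(n)$. Apply Lemma 3 with a small absolute $\eta$, and then choose $\delta_0$ small enough to absorb the $O(n)$ terms. ∎

### 4.4 Discussion and related work

The process $T_u$ is the stochastic localization of Eldan (2013), in the form described by El Alaoui and Montanari (2022). The relation between entropy and estimation error across scales also underlies the MMSE dimension of Wu and Verdú (2011). Step 3 of Lemma 3 is the classical stopping argument for weak-type bounds on a martingale square function. The orthogonal decomposition in Lemma 1 is related to the distortion accumulation of Yang, Grover, and Kar (2017). To our knowledge, Lemma 3 and its consequences for self-prediction are new.

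Our lower bounds concern representations whose self-prediction error is measured in total variation or Kullback–Leibler divergence. They are not lower bounds on the memory of a good policy. They also leave an encoder free to keep auxiliary memory that it is not required to predict. Proposition 1 shows that one past state is enough auxiliary memory.

## 5 Conclusion

We have shown that the recursive update is a costly part of the definition of an AIS, even under full observation. For linear Gaussian systems, a recursive AIS of bounded size and vanishing self-prediction error does no better than one that ignores the observations. A finite context window helps only down to an explicit threshold. Recursion together with one extra observation removes the dependence on $\delta$ entirely.

Two cases remain open. We have not determined the exact exponent of $N_w$ at intermediate values of $d$ that are not aligned, where our results give only $\Omega(\delta^{-d})$ and $O(\delta^{-d'})$ for the next aligned value $d'$. We have also not treated the boundary values $\varepsilon^2=\tau_d$.
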